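# Stable Wrong Formations and a Quadratic Sampling Threshold for Narrow-Kernel Meanshift Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—The meanshift controller of Cai et al. steers $n$ robots using the masses of $m$ sample points of a desired shape. Its convergence theorem stops at critical points, and the budget $m\ge5n$ is recommended against poor local minima. We show how far this guarantee can be strengthened, assuming exact masses. First, take any regularly sampled planar shape and any subset that contains a fixed fraction of the samples and more than $n$ of them. If $m=o(n^{3/2})$, an exponentially stable equilibrium forms that subset instead of the shape. This requires a kernel narrower than a fixed multiple of the sample spacing, and an avoidance range below a fixed multiple of the mean robot spacing. Second, on grid-sampled cubes in dimension $d\le3$, sufficiently narrow kernels admit stable equilibria whose mean-square error exceeds that of an even swarm by a factor of order $(n^2/m)^{1/d}$. Third, this factor is tight. On uniformly sampled convex shapes of bounded eccentricity, every well-separated equilibrium loses at most $O(1+(n^2/m)^{1/d})$, provided the kernel width is at most of the order of the robot spacing.

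**Index Terms**—Shape formation, meanshift control, local minima, lower bounds, robot swarm.

## I. Introduction

Meanshift control forms a shape without assigning a goal to each robot [2]. Cai et al. [1] describe the shape by $m$ sample points and let $n$ robots descend an error metric $F$ built from Gaussian kernels. With exact masses, they prove that the swarm approaches the critical set of $F$ and that every robot converges to the shape if it is convex. They do not prove that the robots spread over the shape. On the evidence of simulations, they recommend $m\ge5n$ for this purpose. Two questions follow.

The first question is whether such a budget excludes poor stable formations. Up to a constant, $F$ is the negative log-likelihood of an equal-weight Gaussian mixture, or a scaled free energy of deterministic annealing [3]. Its poor local minima are known for data in widely separated clusters [4], [5]. A uniformly sampled shape has no such clusters. Limited pixel resolution is known to degrade Lloyd's algorithm in practice [6], but we know of no published lower bound on the budget for this controller.

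The second question is how poor an equilibrium can be. The closest result known to us is due to Mérigot, Santambrogio and Sarrazin [7]. It concerns a different energy, equal-mass optimal transport from a continuous density. On a convex domain of unit size, they bound the squared error of well-separated critical points by $O(n^{-1/d})$. For a uniform density the optimal order is $n^{-2/d}$.

Our results all assume exact masses.

1) *Wrong formations on any regularly sampled planar shape.* Let $A$ contain a fixed fraction of the samples, and more than $n$ of them. Let the bandwidth parameter exceed a constant independent of $m$ and $n$. If $m=o(n^{3/2})$, then $F$ has a nondegenerate local minimum that covers $A$ and keeps all but $o(n)$ robots near $A$ (Theorem 1). No symmetry, convexity or lattice structure is used.

2) *A quadratic lower bound.* On grid-sampled cubes, sufficiently narrow kernels admit well-separated nondegenerate local minima that lose a factor of order $(n^2/m)^{1/d}$ in mean-square error (Theorem 2). For bounded $m/n$ a constant bandwidth suffices, and the loss in the plane is of order $\sqrt n$.

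3) *A matching upper bound.* Take a uniformly sampled convex shape of unit size and bounded eccentricity, and a kernel of width $O(n^{-1/d})$. Every critical point with separation of order $n^{-1/d}$ has mean-square error $O(n^{-2/d}+m^{-1/d})$ (Theorem 3).

Several tools are borrowed. Reassigning samples to obtain a margin is the idea behind Hartigan's method [8]. Relocating one center is standard in optimal quantization [9]. Continuation from the infinitely narrow kernel parallels the anti-integrable limit [10]. The upper bound follows the reverse Hölder strategy of [11], Serre's use of Brenier maps as test fields [12], and a stopping argument from the theory of weights [13]. The new ingredients are a penalty that moves the whole swarm yet can be removed without changing any cell, and a force balance that accounts for sampling and kernel overlap.

Section II sets up the model. Sections III and IV prove the theorems, Section V compares them with the design rules of [1], and Section VI concludes. The lemmas are proved in the appendices.

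## II. Problem Formulation and Overview

### A. Robot Model

Let $X\subset\mathbb R^d$, $d\in\{1,2,3\}$, be the set of $m$ samples. Let $\mathbf p=(p_1,\dots,p_n)$ be the robot positions, with $2\le n\le m$. Lengths are measured in units of the sample spacing, so our $\beta$ corresponds to $\beta d_{\rm pts}^2$ in [1]. Define
$$u(x)=-\frac1\beta\ln\sum_i e^{-\beta|x-p_i|^2},\qquad w_{iq}=\frac{e^{-\beta|q-p_i|^2}}{\sum_j e^{-\beta|q-p_j|^2}}.$$
Up to an additive constant, the metric of [1] is $F=\frac\beta m\sum_{q\in X}u(q)$. With exact masses [1, Assumption 2], the controller is
$$\dot p_i=\operatorname{sat}(v_i^{\rm ms}+v_i^{\rm cv}),\qquad v_i^{\rm ms}=\frac{\sigma_1}{m}\,\frac{\sum_q w_{iq}(q-p_i)}{\sum_q w_{iq}}.\tag{1}$$
The saturation is the identity near zero. The avoidance command $v_i^{\rm cv}$ vanishes when all inter-robot distances exceed $r_{\rm avoid}$. The equilibria of (1) are the critical points of $F$, that is, the solutions of
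$$\sum_q w_{iq}(q-p_i)=0,\qquad i=1,\dots,n.\tag{2}$$
At an equilibrium, all robots lie in the convex hull of $X$.

**Table I. Main symbols**

| Symbol | Meaning |
|---|---|
| $s=(m/n)^{1/d}$ | Mean robot spacing |
| $\rho(x)$ | Distance from $x$ to the nearest robot |
| $E=\frac1m\sum_q\rho(q)^2$ | Mean-square formation error |
| $V_i,\ K_i,\ a_i$ | A cell of samples, its cardinality, its centroid |
| $B(x,t)$ | Closed ball with center $x$ and radius $t$ |

An evenly spread swarm has $E=O(s^2)$, so we call $E/s^2$ the *loss*. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

### B. Overview

A *trap* is a critical point of $F$ with positive definite Hessian. Suppose its inter-robot distances exceed $r_{\rm avoid}$. Near the trap, (1) then reads $\dot{\mathbf p}=-\Gamma(\mathbf p)\nabla F$ with $\Gamma$ smooth, diagonal and positive. The linearization is Hurwitz, so the trap is locally exponentially stable for all positive gains.

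Both constructions start from a partition of $X$ into nonempty cells $V_1,\dots,V_n$. For $q\in V_i$ and $j\ne i$, define the *gap*
$$g_{qj}=|q-p_j|^2-|q-p_i|^2,\qquad\text{so that}\quad w_{jq}\le e^{-\beta g_{qj}}.\tag{3}$$
Let $\Lambda_{ij}=\sum_{q\in V_i}w_{jq}+\sum_{q\in V_j}w_{iq}$. Let $\ell_{ij}$ be the largest distance from a point of $V_i\cup V_j$ to $p_i$ or $p_j$.

**Lemma 1.** Let $\mathcal B=\prod_iB(a_i,\eta_i)$ with $\eta_i>0$. Suppose that, for all $\mathbf p\in\mathcal B$ and all $i$,
$$\sum_{j\ne i}\Lambda_{ij}\Big(1+\frac{\ell_{ij}}{\eta_i}+4\beta\ell_{ij}^2\Big)<K_i.\tag{4}$$
Then $\mathcal B$ contains a trap.

*Proof:* See Appendix B.

## III. Wrong Formations on General Planar Shapes

In this section $d=2$. We draw the robots toward a subset of the samples by a weak penalty, and show that they stay there once the penalty is removed.

**Assumption 1.** Distinct samples are at distance at least $1$. For some $\kappa\ge1$, every disc $B(q,t)$ with $q\in X$ and $t\le\operatorname{diam}X$ contains at least $t^2/\kappa$ samples.

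This holds for fine grids on any bounded Lipschitz shape, and for small perturbations of such grids. It implies $\operatorname{diam}X\le\sqrt{\kappa m}$, and that a disc of radius $t$ contains at most $(2t+1)^2$ samples. Constants in this section depend only on $\kappa$.

### A. Penalized Placement

Fix $A\subset X$ with $\#A\ge m/\kappa$ and $\#A>n$. For $\varepsilon\in(0,1]$, set
$$W(x)=\varepsilon s\operatorname{dist}(x,A),\qquad G(\mathbf p)=\sum_q\min_i|q-p_i|^2+\sum_iW(p_i).$$
Let $\bar{\mathbf p}$ be a global minimizer of $G$. Projection onto the convex hull of $X$ does not increase $G$, so we take all $\bar p_i$ in that hull. Assign each sample to a nearest robot, which defines the cells $V_i$. With $\rho$ evaluated at $\bar{\mathbf p}$, put
$$\gamma(x)=\sum_q\big(\rho(q)^2-|q-x|^2\big)_+,\qquad \mu=\max_{x\in X}\big(\gamma(x)-W(x)\big).$$
Thus $\mu$ is the largest net benefit of one extra robot placed on a sample. Define $D_{ij}=|\bar p_i-\bar p_j|$ and the local scale $h_i=(\mu+W(\bar p_i))^{1/4}$.

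**Lemma 2.** With constants independent of $\varepsilon$, we have $\mu\asymp s^4$ and $\rho\le Cs$ on $A$. All cells are nonempty. For $j\ne i$ and $q\in V_i$,
$$|\bar p_i-a_i|\le\frac{\varepsilon s}{2K_i},\qquad h_i^4\le K_iD_{ij}^2+\varepsilon sD_{ij},\tag{5}$$
$$|q-\bar p_i|\le C_1h_i,\qquad K_i\le Ch_i^2,\qquad D_{ij}\ge ch_i.\tag{6}$$

Call a pair $i\ne j$ *near* if $D_{ij}\le4C_1\max(h_i,h_j)$, and *far* otherwise. The next lemma shows that optimality keeps the samples away from the cell boundaries.

**Lemma 3.** For sufficiently small $\varepsilon$, the following hold at $\bar{\mathbf p}$, with constants independent of $\varepsilon$.

(a) For a far pair, $g_{qj}\ge D_{ij}^2/2$ for all $q\in V_i$.

(b) For a near pair, $h_i\asymp h_j\asymp D_{ij}$ and $K_i\asymp K_j\asymp D_{ij}^2$. The $k$th smallest of the gaps $g_{qj}$, $q\in V_i$, is at least $ck$.

*Proofs:* See Appendix B.

### B. Stability Without the Penalty

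**Theorem 1.** Under Assumption 1, there are $\beta_0,c,C>0$, depending only on $\kappa$, with the following property. If $A\subset X$, $\#A\ge m/\kappa$, $\#A>n$ and $\beta\ge\beta_0$, then $F$ has a trap $\mathbf p^*$ such that:

1) $|p_i^*-p_j^*|\ge c\,(s^4+s\operatorname{dist}(p_i^*,A))^{1/4}$ for all $i\ne j$;

2) every point of $A$ is within $Cs$ of a robot;

3) for each $L>0$, at most $Cn\sqrt{s^3/L}$ robots are at distance at least $L$ from $A$.

In particular, $\mathbf p^*$ is locally exponentially stable under (1) if $r_{\rm avoid}<cs$.

*Proof:* We apply Lemma 1 with $\eta_i=\varepsilon/h_i$. Fix $\mathbf p\in\mathcal B$ and a pair $i\ne j$, and write $D=D_{ij}$. Lemma 2 gives $1\le s\le Ch_i$ and $h_i,h_j\le CD$. By (5),
$$|p_i-\bar p_i|\le\frac{\varepsilon s}{2K_i}+\frac{\varepsilon}{h_i}\le C\varepsilon s\le C\varepsilon D.\tag{7}$$
For a near pair, Lemma 3 improves this to $C\varepsilon/D$. The same bounds hold for robot $j$, and $\ell_{ij}\le CD$ by (6).

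Hence the gaps at $\mathbf p$ and $\bar{\mathbf p}$ differ by at most $C\varepsilon D^2$ for a far pair, and by at most $C\varepsilon$ for a near pair. Fix $\varepsilon=\varepsilon(\kappa)$ so small that half of each gap bound in Lemma 3 survives and $|p_i-p_j|\ge D/2$. For $\beta\ge1$, (3) gives
$$\Lambda_{ij}\le2\sum_{k\ge1}e^{-c\beta k}\le Ce^{-c\beta}\ \ \text{(near)},\qquad \Lambda_{ij}\le CD^2e^{-\beta D^2/4}\ \ \text{(far)}.$$
In both cases the bracket in (4) is at most $C\beta D^2$.

The near partners of $i$ lie within $Ch_i$ of it and are $ch_i$ apart, so there are at most $C$ of them. They contribute at most $C\beta e^{-c\beta}K_i$ to (4). The far partners contribute at most $C\sum_j\beta D_{ij}^4e^{-\beta D_{ij}^2/4}$. This tends to zero uniformly as $\beta\to\infty$, because all robots are at least $c$ apart. Since $K_i\ge1$, (4) holds for $\beta\ge\beta_0(\kappa)$, and $\mathcal B$ contains a trap $\mathbf p^*$.

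By (7) and the definition of $h_i$, we have $s^4+s\operatorname{dist}(p_i^*,A)\le Ch_i^4$. Thus 1) follows from (6). Lemma 2 and (7) give 2). The robots counted in 3) are at least $c(sL)^{1/4}$ from all other robots, in a set of diameter at most $\sqrt{\kappa m}$. Their number is therefore at most $Cm(sL)^{-1/2}=Cn\sqrt{s^3/L}$. ∎

If $m=o(n^{3/2})$, we can choose $s^3\ll L\ll\sqrt m$. All but $o(n)$ robots then lie within $o(\operatorname{diam}X)$ of $A$. The subset $A$ appears nowhere in the controller.

## IV. The Sampling Threshold for Convex Shapes

### A. Lower Bound on the Cube

Let $X=\{\frac12,\frac32,\dots,M-\frac12\}^d$, so that $m=M^d$. Fix $\phi\in(0,1)$ and an integer $r\ge1$ with $r^2\le c_\phi M$, where $c_\phi>0$ is small. We cut $[0,M]^d$ into slabs along the first axis, and each slab into bricks.

Start with $J=\lfloor\phi M/r\rfloor$ slabs of thickness $r$. Follow them by slabs of thickness $r+1,\dots,r+N$, with $N$ maximal such that the total is at most $M$. Then $N\le\sqrt{2M}$, and the leftover length is at most $r+N\le J+N$. Absorb it by adding $1$ to each slab of an initial segment of the list. The resulting thicknesses satisfy
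$$t_k\ge r,\qquad |t_{k+1}-t_k|\le1,\qquad \sum_kt_k=M.$$

Give slab $k$ the width $b_k=\max(r,\lfloor\sqrt{t_k}/4\rfloor)$. Then $b_k\le t_k\le64b_k^2$ and $b_k^2\le M$. For each width $b$, fix a partition of $[0,M]$ into $\lfloor M/b\rfloor$ intervals of length $b$ or $b+1$. Use it along every remaining axis of the slabs of that width.

The samples in one brick form a cell $V_i$. Write $t(i)$ for its thickness and $D_{ij}=|a_i-a_j|$. Widening the bricks as they lengthen is what keeps the required bandwidth independent of $M$.

**Lemma 4.** For $i\ne j$, we have $D_{ij}\ge r$, $t(i)\le64D_{ij}^2$ and $K_i\le CD_{ij}^4$. With $\eta_i=1/(80\,t(i))$, every $\mathbf p\in\mathcal B$ satisfies $g_{qj}\ge D_{ij}/8$ for all $q\in V_i$.

*Proof:* See Appendix B.

**Theorem 2.** There is an absolute constant $\beta_0$ with the following property. Let $X,\phi,r$ be as above and $\beta\ge\beta_0\ln(1+r)/r$. For a swarm size $n$ with
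$$nr^d/m=\phi+O(r/\sqrt M),$$
the metric $F$ has a trap with inter-robot distances at least $0.9r$ and
$$E\ge c\,m^{1/d},\qquad\text{equivalently}\qquad E/s^2\ge c\,(n^2/m)^{1/d}.$$
Here $c$ depends only on $\phi$.

*Proof:* Write $D=D_{ij}\ge r$. By Lemma 4, both $\ell_{ij}$ and $1/\eta_i$ are at most $CD^2$. Since $\ln(1+x)/x$ decreases, $\beta D\ge\beta_0\ln(1+D)$. The $j$th term of (4) is therefore at most
$$C(1+\beta)D^8e^{-\beta D/8}\le CD^8e^{-\beta D/16}\le CD^8(1+D)^{-\beta_0/16}.$$
The centroids are distinct points of $\frac12\mathbb Z^d$. Hence the sum over $j$ is below $1$ for large $\beta_0$, and Lemma 1 yields a trap. Its distances are at least $r-1/40$.

The first $J$ slabs have width $r$. Thus $J\lfloor M/r\rfloor^{d-1}\le n\le(J+N)(M/r)^{d-1}$, which gives the stated size.

All gaps are positive, so the robot nearest to $q\in V_i$ is robot $i$. Moreover,
$$\sum_{q\in V_i}|q-p_i|^2\ge\sum_{q\in V_i}|q-a_i|^2\ge K_i\,\frac{t(i)^2-1}{12}.$$
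The last $N$ slabs have total thickness at least $(1-\phi)M/2$. By convexity of $t^3$,
$$E\ge\frac1{12M}\sum_kt_k^3-\frac1{12}\ge\frac{((1-\phi)M/2)^3}{12MN^2}-\frac1{12}\ge cM.\qquad∎$$

### B. Matching Upper Bound

**Assumption 2.** The shape $\Omega$ is compact and convex, with $B(z,M/\kappa)\subset\Omega\subset B(z,M)$ for some $z$, $M\ge1$ and $\kappa\ge1$. The space $\mathbb R^d$ is partitioned into measurable tiles of volume $1$ and diameter at most $\kappa$. One point is marked in each tile, and $X$ consists of the marked points in $\Omega$.

This covers lattices and jittered lattices. The next assumption specifies what "well separated" means and bounds the kernel width. It does not require stability.

**Assumption 3.** For some $\theta\in(0,1]$, the configuration $\mathbf p$ satisfies (2), its inter-robot distances are at least $\theta s$, and $\beta\ge\theta/s^2$.

Both assumptions hold throughout this subsection, and constants depend only on $\kappa$ and $\theta$. For bounded $M$, Theorem 3 below is immediate from $E\le4M^2$. We therefore take $M$ large, so that $m\asymp M^d$ and $s\le4M$. Put
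$$H=\sqrt{s^2+M},\qquad h(x)=\rho(x)+H,\qquad \omega(S)=\int_{S\cap\Omega}h^2\,dx.$$
The function $h$ is 1-Lipschitz, with $h\ge s\ge1$ everywhere and $h\le7M$ on $\Omega$. Call a pair $(q,i)$ *short* if $|q-p_i|\le h(q)$, and *long* otherwise. Below, $B_R=B(x_0,R)$ for an arbitrary $x_0\in\Omega$.

**Lemma 5.** We have $\rho^2/2-Cs^2\le u\le\rho^2$. For $R\ge s$, the sum of $w_{iq}|q-p_i|^2$ over long pairs with $q$ or $p_i$ in $B_{2R}$ is at most $CR^ds^2$.

Hence $U=u+C_0H^2$ satisfies $U\asymp h^2$ for a suitable $C_0$. We treat $U$ as a pressure. The next lemma says that sampling can sustain only a bounded force per unit volume.

**Lemma 6.** Let $R\ge h(x_0)$. Let $\xi$ be a Lipschitz vector field supported in $B_{2R}$, with $|\xi|\le C$ and $\sum_T\operatorname{osc}_T\xi\le CR^{d-1}$, where $T$ runs over the tiles. Suppose $\xi\cdot\nu\le0$ almost everywhere on $\partial\Omega$, where $\nu$ is the outer normal. Then
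$$\int_\Omega U\operatorname{div}\xi\,dx+2\sum_{q,i}w_{iq}\big(\xi(q)-\xi(p_i)\big)\cdot(q-p_i)\le CR^d.\tag{8}$$

Two choices of $\xi$ show that the pressure cannot concentrate.

**Lemma 7.** (a) $\omega(B_{2R})\le C\omega(B_R)$ for all $R>0$.

(b) If $R\le2M$ and $S\subset\Omega\cap B_R$ is measurable, then $\omega(S)\le CR^{-1}\operatorname{vol}(S)^{1/d}\,\omega(B_R)$.

*Proofs of Lemmas 5–7:* See Appendix B.

**Theorem 3.** Under Assumptions 2 and 3,
$$E\le C(s^2+m^{1/d}),\qquad\text{equivalently}\qquad E/s^2\le C\big(1+(n^2/m)^{1/d}\big).$$

*Proof:* The radial map from $z+[-M,M]^d$ onto $\Omega$ is bi-Lipschitz, with constants depending on $\kappa$. Call the images of the dyadic subcubes *blocks*. A block $Q$ coming from a cube of side $t$ has volume $\asymp t^d$. It lies between $\Omega\cap B(x,ct)$ and $\Omega\cap B(x,Ct)$, where $x$ is the image of the center. Write $\langle Q\rangle=\omega(Q)/\operatorname{vol}(Q)$.

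By Lemma 7(a), the average of a block is at least $c$ times that of its parent. By both parts of Lemma 7, there is $\alpha\in(0,1)$ such that
$$S\subset Q,\quad\operatorname{vol}(S)\le\alpha\operatorname{vol}(Q)\quad\Longrightarrow\quad\omega(S)\le\omega(Q)/2.\tag{9}$$

Within a block $Q$, select the maximal sub-blocks with average below $\langle Q\rangle/4$. Their complement in $Q$ carries at least $\frac34\omega(Q)$. By (9), the selected blocks therefore have total volume at most $(1-\alpha)\operatorname{vol}(Q)$. By maximality, each has average at least $\lambda\langle Q\rangle$, for a constant $\lambda\in(0,\frac14]$. Outside them, continuity gives $h^2\ge\langle Q\rangle/4$.

Start from $\Omega$ and repeat the selection inside each selected block. After $k$ rounds,
$$h^2\ge\lambda^k\langle\Omega\rangle\quad\text{outside a set of volume at most }(1-\alpha)^k\operatorname{vol}(\Omega).$$

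The balls $B(p_i,\theta s/2)$ have disjoint interiors. By Lemma 8(a) in Appendix A, they occupy volume at least $cns^d\ge c\operatorname{vol}(\Omega)$ in $\Omega$. On these balls $h\le2H$. For a sufficiently large constant $k$, they are not contained in the exceptional set, so $\langle\Omega\rangle\le4\lambda^{-k}H^2$. Finally, Lemma 8(b) with $R=4M$ gives
$$mE\le\sum_qh(q)^2\le C\omega(\Omega)\le CmH^2.\qquad∎$$

## V. Evaluation of the Design Rules

For planar shapes, [1] proposes $m\ge5n$ and, in our units, $r_{\rm avoid}\le\sqrt{m/(\pi n)}$. Its coverage rate is the fraction of the shape covered by discs around the robots, each of area $3/(2n)$ times that of the shape.

*Both rules can hold at a poor trap.* When $m=5n$, Theorem 1 allows $A$ to be any quarter of the samples. In Theorem 2, take $d=2$, fix $r$ and let $M\to\infty$. All but $O(M^{3/2})=o(n)$ robots lie in the first $J$ slabs, so the coverage rate is at most $\phi+o(1)$. Two choices are instructive.

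- With $r=1$, $\phi=0.19$ and $r_{\rm avoid}<0.9$, both rules hold. The coverage rate is at most $19\%+o(1)$.
- With $r=2$ and $\phi=0.79$, we again have $m\ge5n$. The separation $1.8$ exceeds every avoidance range allowed by the second rule, whose limit is about $1.27$.

In both cases the loss is of order $\sqrt n$ at a constant bandwidth. The traps are also poor in the metric $F$ itself. Applying Lemma 5 at the trap, and $u\le\rho^2$ at an even swarm, gives $F-\min F\ge c\beta\sqrt n$ for large $n$.

*The threshold is quadratic.* The traps of Theorem 2 satisfy Assumptions 2 and 3, with $\kappa=2$ and $\theta$ depending on $\phi$. As $r$ varies, they cover the range $n\lesssim m\lesssim n^2$ up to constant factors. Thus Theorem 3 is tight. For a bounded loss over its whole class of shapes, bandwidths and equilibria, a budget of order $n^2$ is necessary and sufficient.

*Separation cannot be dropped.* Cut the grid-sampled square into $n$ equal strips, with $M$ any multiple of $n$. All gaps are positive near the centroids, so Lemma 1 gives a trap for large $\beta$. It has $E\ge(M^2-1)/12$, a loss of order $n$ however large $m$ is. This is a stable version of the critical point in [7, Remark 2].

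## VI. Conclusion

With exact masses and a sufficiently narrow kernel, the convergence theorems of [1] cannot be upgraded to near-uniform formation under a linear sample budget, even for almost every initial state. On any regularly sampled planar shape, a swarm with a small enough avoidance range can settle on an arbitrary large subset. Over well-separated equilibria on uniformly sampled convex shapes of bounded eccentricity, the worst loss has order $1+(n^2/m)^{1/d}$.

The constants $\beta_0$ are not optimized, and we make no claim about the particular bandwidths simulated in [1]. The traps attract open sets of initial states, but we do not estimate how often a random start reaches them. It also remains open whether a smaller budget suffices when $s^{-2}\lesssim\beta\ll\ln(1+s)/s$.

## Appendix A. Preliminary Lemmas

The setting is that of Section IV-B.

**Lemma 8.** Let $R\le10M$.

(a) If $y\in\Omega\cap B_R$ and $t\le R$, then $\operatorname{vol}(\Omega\cap B_R\cap B(y,t))\ge ct^d$.

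(b) The sum of $h(q)^2$ over samples with $h(q)\le2R$ and $\operatorname{dist}(q,\Omega\cap B_R)\le h(q)/4$ is at most $C\omega(B_R)$.

*Proof:* Shrinking $\Omega$ about $x_0$ by the factor $R/(10M)$ shows that $\operatorname{vol}(\Omega\cap B_R)\ge cR^d$. Shrinking $\Omega\cap B_R$ about $y$ by the factor $t/(2R)$ then proves (a).

For (b), the set $S_q=\Omega\cap B_R\cap B(q,h(q)/2)$ has volume at least $ch(q)^d$ by (a), and $h\asymp h(q)$ on it. Thus $h(q)^2\le C\int_{S_q}h^{2-d}$. If $x\in S_q$, then $q\in B(x,h(x))$. So $x$ lies in at most $Ch(x)^d$ of these sets, and summation proves (b). ∎

**Lemma 9.** Let $R\ge1$, and let $\psi$ be smooth and convex with $|\nabla\psi|\le L$ on $B_{2R+5\kappa}$. Then $\sum_T\operatorname{osc}_T\nabla\psi\le CLR^{d-1}$, where $T$ runs over the tiles meeting $B_{2R}$.

*Proof:* Let $q$ be the marked point of $T$. Subtract the tangent plane at $q$, so that $0\le\psi(x)\le\nabla\psi(x)\cdot(x-q)$. Convexity, the Poisson bound for nonnegative subharmonic functions, and the divergence theorem give
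$$\sup_{B(q,\kappa)}|\nabla\psi|\le C\sup_{B(q,2\kappa)}\psi\le C\int_{\partial B(q,4\kappa)}\psi\le C\int_{B(q,4\kappa)}\Delta\psi.$$
Thus $\operatorname{osc}_T\nabla\psi\le C\int_{B(q,4\kappa)}\Delta\psi$ for the original function. These balls have bounded overlap, and $\int_{B_{2R+5\kappa}}\Delta\psi\le CLR^{d-1}$. ∎

**Lemma 10** (Brenier [14], McCann [15]). Let $S\subset\mathbb R^d$ be bounded and measurable with positive volume. There is a convex 1-Lipschitz function $\psi$ on $\mathbb R^d$ whose gradient maps the uniform law on $S$ to the uniform law on the unit ball. Its Alexandrov Hessian satisfies $\det D^2\psi=\operatorname{vol}(B(0,1))/\operatorname{vol}(S)$ almost everywhere on $S$.

## Appendix B. Proof of Lemmas

*Proof of Lemma 1:* Let $f=\sum_qu(q)$. Then $\frac12\nabla_{p_i}f=\sum_qw_{iq}(p_i-q)$, which differs from $K_i(p_i-a_i)$ by at most $\sum_j\Lambda_{ij}\ell_{ij}<K_i\eta_i$. Hence $(p_i-a_i)\cdot\nabla_{p_i}f>0$ whenever $|p_i-a_i|=\eta_i$. A minimizer of $f$ on $\mathcal B$ is therefore interior, and so it is critical.

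The second derivative of $f$ in the direction $(y_1,\dots,y_n)$ is
$$2\sum_{q,j}w_{jq}|y_j|^2-4\beta\sum_q\operatorname{Var}_{j\sim w_{\cdot q}}\big[(p_j-q)\cdot y_j\big].$$
For $q\in V_i$, bound the variance by the mean squared deviation from the $i$th value. This is at most $2\sum_{j\ne i}w_{jq}\ell_{ij}^2(|y_i|^2+|y_j|^2)$. Also $\sum_qw_{iq}\ge K_i-\sum_j\Lambda_{ij}$. The second derivative is thus at least
$$2\sum_i|y_i|^2\Big(K_i-\sum_{j\ne i}\Lambda_{ij}(1+4\beta\ell_{ij}^2)\Big),$$
which is positive definite by (4). ∎

*Proof of Lemma 2:* For $x\in X$, each sample in $B(x,\rho(x)/4)$ contributes at least $\rho(x)^2/2$ to $\gamma(x)$. Assumption 1 gives
$$c\rho(x)^4\le\gamma(x)\le\mu+W(x).\tag{10}$$
Let $t=\max_A\rho$. Two points of $A$ share a cell, so $t\ge1/2$. Then $m/\kappa\le n(2t+1)^2\le16nt^2$, and (10) gives $\mu\ge cs^4$. In particular, $h_i\ge cs\ge c$ and $s\le Ch_i^3$.

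Remove robot $i$, hand its samples to robot $j$, and reinsert it at a sample attaining $\mu$. The reinsertion saves at least $\gamma$ at that sample, since the removal only increased distances. Optimality yields
$$h_i^4=\mu+W(\bar p_i)\le\sum_{q\in V_i}\big(|q-\bar p_j|^2-|q-\bar p_i|^2\big).$$
So $V_i$ is nonempty. The right side equals $K_iD_{ij}^2+2K_i(a_i-\bar p_i)\cdot(\bar p_i-\bar p_j)$. The point $\bar p_i$ minimizes $K_i|x-a_i|^2+W(x)$, and $W$ is $\varepsilon s$-Lipschitz. Hence $2K_i|\bar p_i-a_i|\le\varepsilon s$, which proves (5).

For $q\in V_i$, (10) gives $c\rho(q)^4\le h_i^4+Ch_i^3\rho(q)$. Thus $\rho(q)\le C_1h_i$ and $K_i\le Ch_i^2$. Now (5) gives $h_i^4\le Ch_i^2D_{ij}^2+Ch_i^3D_{ij}$, so $D_{ij}\ge ch_i$. This proves (6).

The $n$ robots are therefore $c\mu^{1/4}$ apart in a set of diameter at most $\sqrt{\kappa m}$, which forces $\mu\le Cs^4$. Then (10) gives $\rho\le Cs$ on $A$. ∎

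*Proof of Lemma 3:* Write $D=D_{ij}$. For a far pair, $g_{qj}\ge D^2-2D\rho(q)\ge D^2/2$.

For a near pair, (6) gives $D\asymp\max(h_i,h_j)$. Also $|h_i^4-h_j^4|\le\varepsilon sD\le C\varepsilon D^4$. For small $\varepsilon$ it follows that $h_i\asymp h_j\asymp D$. Then (5) and (6) give $K_i\asymp K_j\asymp D^2$.

Let $g_1\le\dots\le g_k$ be the $k$ smallest gaps. Hand the corresponding samples to robot $j$, and move that robot a distance $t$ in the direction $e=(\bar p_i-\bar p_j)/D$. Each transferred sample satisfies $e\cdot(q-\bar p_j)\ge D/2$. By (5), the cost of the old cell $V_j$ rises by at most $K_jt^2+\varepsilon st$. The penalty rises by at most $\varepsilon st$. Optimality gives
$$0\le kg_k+(K_i+K_j)t^2-kDt+2\varepsilon st.$$
For small $\varepsilon$ we have $2\varepsilon s\le D/2$. Taking $t=kD/(4(K_i+K_j))$ yields
$$g_k\ge\frac{kD^2}{16(K_i+K_j)}\ge ck.\qquad∎$$

*Proof of Lemma 4:* Let bricks $i,j$ lie in slabs $k,l$, and write $D=D_{ij}$. If $k=l$, then $D\ge b_k$. Otherwise $D\ge(t_k+t_l)/2\ge b_k$. The first three bounds follow from $r\le b_k$, $t_k\le64b_k^2$ and $K_i\le t_k(b_k+1)^2$.

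Consider a row of intervals with integer endpoints whose consecutive lengths differ by at most one. The midpoint of two adjacent centers is within $1/4$ of the common endpoint. Hence, for a half-integer $x$ in the interval with center $a$ and any other center $a'$,
$$(x-a')^2-(x-a)^2\ge|a-a'|/2.\tag{11}$$

We first bound the gaps at the centroids. If $b_k=b_l$, summing (11) over the axes gives $g_{qj}\ge D/2$.

Otherwise, let $\Delta_1$ and $\Delta'$ be the lengths of the components of $a_i-a_j$ along and across the first axis. The larger width $b$ exceeds $r$, so $b^2\le\max(t_k,t_l)/16\le\Delta_1/8$. The transverse part of $q-a_i$ has squared length at most $b^2/2$. Using (11) on the first axis,
$$g_{qj}\ge\frac{\Delta_1}2+\frac{\Delta'^2}2-b^2\ge\frac{3\Delta_1}8+\frac{\Delta'}4-\frac1{32}\ge\frac D4.$$

Now move to any $\mathbf p\in\mathcal B$. We have $|q-a_i|\le t(i)$ and $|t(i)-t(j)|\le|k-l|\le D$, so $|q-a_j|\le t(j)+2D$. The gap decreases by at most
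$$2\eta_it(i)+\eta_i^2+2\eta_j\big(t(j)+2D\big)\le\frac{5+4D}{80}\le\frac D8.\qquad∎$$

*Proof of Lemma 5:* The nearest robot gives $u\le\rho^2$. By Assumption 3, $\sum_ie^{-\beta|x-p_i|^2/2}\le C$. Thus $e^{-\beta u}\le Ce^{-\beta\rho^2/2}$, which gives the lower bound.

For a long pair, $|q-p_i|^2-\rho(q)^2\ge s|q-p_i|$, so $w_{iq}\le e^{-\theta|q-p_i|/s}$. The sum of $w_{iq}|q-p_i|^2$ over long pairs is therefore at most $Cs^2$ for a fixed sample, and at most $Cs^{d+2}$ for a fixed robot. The ball $B_{2R}$ contains at most $CR^d$ samples and $C(R/s)^d$ robots. ∎

*Proof of Lemma 6:* By (2), the terms containing $\xi(p_i)$ sum to zero. Since $\nabla U(q)=2\sum_iw_{iq}(q-p_i)$, the second term of (8) equals $\sum_q\xi(q)\cdot\nabla U(q)$.

The function $|x-x_0|^2-u(x)$ is convex, being a scaled log-sum-exp of affine functions. By Lemma 5 its absolute value is at most $CR^2$ on $B_{3R+5\kappa}$. Its gradient is therefore at most $CR$ on $B_{2R+5\kappa}$, and $|\nabla U|\le CR$ there. Lemma 9 and the hypotheses on $\xi$ give $\sum_T\operatorname{osc}_T(\xi\cdot\nabla U)\le CR^d$.

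By convexity of $\Omega$, at most $CR^{d-1}$ of the tiles meeting $B_{2R}$ meet both $\Omega$ and its complement. Comparing each sample with its tile gives
$$\sum_q\xi(q)\cdot\nabla U(q)\le\int_\Omega\xi\cdot\nabla U+CR^d\le-\int_\Omega U\operatorname{div}\xi+CR^d.$$
The last step uses the divergence theorem, $U>0$ and $\xi\cdot\nu\le0$. ∎

*Proof of Lemma 7(a):* Take $x_0=0$. For a small constant $\delta\le1/5$, let $B'=B_{(1-\delta/2)R}$. By iteration, it suffices to prove $\omega(B_R)\le C\omega(B')$. We may assume $R\le4M$, since otherwise $\Omega\subset B'$.

*Case 1: $h(x)>\delta R$ for some $x\in\Omega\cap B_R$.* Put $x'=(1-\delta/2)x$, a point of $\Omega\cap B'$. Then $h\ge h(x)/4$ on $B(x',\delta R/4)$, while $h\le(1+2/\delta)h(x)$ on $B_R$. Lemma 8(a) gives the claim, with a constant depending on $\delta$.

*Case 2: $h\le\delta R$ on $\Omega\cap B_R$.* Constants in this case do not depend on $\delta$. Put $\chi(x)=(1-|x|^2/R^2)_+$ and $\xi(x)=-\chi(x)x/R$. This field is $C/R$-Lipschitz, and $\xi\cdot\nu\le0$ because $0\in\Omega$. So Lemma 6 applies. In $B_R$ we have $R\operatorname{div}\xi=2-(d+2)\chi$, and $\chi\le\delta$ outside $B'$. Hence
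$$R\int_\Omega U\operatorname{div}\xi\ge c\,\omega(B_R)-C\omega(B').\tag{12}$$

For a sample $q$ and a robot at $p$, let $Z=R(\xi(q)-\xi(p))\cdot(q-p)$. Then
$$Z=\tfrac12\big(\chi(p)-\chi(q)\big)\big(|q|^2-|p|^2\big)-\tfrac12\big(\chi(p)+\chi(q)\big)|q-p|^2,$$
and the first term is nonnegative. By Lemma 5, long pairs contribute at least $-CR^ds^2$ to $\sum w_{iq}Z$. Short pairs are of three kinds.

- If $q\in B'$, then $Z\ge-h(q)^2$.
- If $q\in B_R\setminus B'$, then $\chi(q)\le\delta$ and $\chi(p)\le3\delta$, so $Z\ge-2\delta h(q)^2$.
- Let $|q|=R+\tau$ with $\tau>0$. Then $Z<0$ requires $p\in B_R$ and $|q-p|^2>2R\tau+\tau^2$. The point $q'=Rq/|q|$ lies in $\Omega\cap B_R$, and $|q-p|\le h(q)\le h(q')+\tau$. Since $h(q')\le\delta R$, these inequalities force $\tau\le\delta h(q')$. Hence $\tau\le h(q)/4$, $h(q)\le2\delta R$ and $\chi(p)\le4\delta$. Again $Z\ge-2\delta h(q)^2$.

Apply Lemma 8(b) to $B'$ for the first kind, and to $B_R$ for the other two. Together with (8) and (12), this gives
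$$c\,\omega(B_R)\le C\omega(B')+C\delta\,\omega(B_R)+CR^d(s^2+R).$$
The last term is at most $CR^dH^2\le C\omega(B')$. A sufficiently small $\delta$ absorbs the middle term. ∎

*Proof of Lemma 7(b):* We may assume $\operatorname{vol}(S)>0$.

*Case 1: $h(x)>R$ for some $x\in\Omega\cap B_{4R}$.* Then $h\le6h(x)$ on $B_R$, and $\omega(B_{5R})\ge cR^dh(x)^2$ by Lemma 8(a). Thus $\omega(S)\le CR^{-d}\operatorname{vol}(S)\,\omega(B_{5R})$. Part (a) and $\operatorname{vol}(S)\le CR^d$ give the claim.

*Case 2: $h\le R$ on $\Omega\cap B_{4R}$.* Take $\psi$ from Lemma 10. The distributional Laplacian of a convex function dominates the trace of its Alexandrov Hessian. The arithmetic–geometric mean inequality therefore gives $\Delta\psi\ge c\operatorname{vol}(S)^{-1/d}\mathbf 1_S$ in distributions.

Let $\psi_t$ be a mollification of $\psi$ at scale $t$. Let $\chi:\mathbb R^d\to[0,1]$ be $1/R$-Lipschitz, equal to $1$ on $B_R$ and to $0$ outside $B_{2R}$. Set
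$$\xi(x)=\chi(x)\big(\nabla\psi_t(x)-\kappa(x-z)/M\big).$$
On $\partial\Omega$ we have $(x-z)\cdot\nu\ge M/\kappa$, so $\xi\cdot\nu\le0$. By Lemma 9, the other hypotheses of Lemma 6 hold uniformly in $t$. Since $\nabla\psi_t$ is bounded and monotone and $R\le2M$, for $p,q\in\Omega$ we have
$$\operatorname{div}\xi\ge\chi\Delta\psi_t-\frac CR\mathbf 1_{B_{2R}},\qquad\big(\xi(q)-\xi(p)\big)\cdot(q-p)\ge-\frac CR|q-p|^2.$$

A pair contributes to (8) only if $q$ or $p_i$ lies in $B_{2R}$. If $q\notin B_{4R}$, convexity of $\Omega$ gives $h(q)\le|q-x_0|-3R$, so such a pair is long. Bound the long pairs by Lemma 5 and the short ones by Lemma 8(b). Then (8) yields
$$\int_\Omega U\chi\,\Delta\psi_t\le\frac CR\,\omega(B_{4R})+CR^{d-1}(s^2+R)\le\frac CR\,\omega(B_{4R}).$$
As $t\to0$, the lower limit of the left side is at least $c\operatorname{vol}(S)^{-1/d}\omega(S)$. Part (a) completes the proof. ∎
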